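\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\E}{\mathbb{E}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{The Randomness Requirements of Almost All Win-Lose Constant-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomness Requirements of Almost All Constant-Sum Games}
\institute{}
\maketitle

\begin{abstract}
Orzech and Rinard measure the complexity of a mixed strategy by the common denominator of its probabilities, and construct games whose Nash equilibria have exponential complexity. We determine the cost of exact equilibrium play in a typical $n\times n$ constant-sum game with payoffs in $\{0,1\}$. For each fixed $\e>0$, and in all but an exponentially small fraction of these games, both players need complexity $n^{(1/4\pm\e)n}$. The value of the game has a denominator in the same range. We also show that the resulting space requirement is not tied to any representation. Every exact sampling algorithm needs $(1/4-\e)n^2$ bits of stored data on almost all of these games, and $(1/4+\e)n^2$ bits of memory suffice. For an associated family of imitation games, this gives a quadratic vs.\ linear gap between the storage needs of the two players that no sampling algorithm can remove.
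\end{abstract}

\section{Introduction}
A player who implements a mixed Nash equilibrium (NE) exactly must keep a description of her strategy. Orzech and Rinard~\cite{OR} asked how expensive this description is. They defined the complexity of a rational distribution as its least common denominator. For $n\times n$ games with binary payoffs, they showed that complexity $2^{O(n\log n)}$ is always enough, and they built imitation games and constant-sum games that demand complexity $2^{\Omega(n)}$. They deduced space lower bounds for sampling algorithms that store the numerators of the distribution.

Two questions decide how much these bounds say about equilibrium play. First, the hard games are designed around primes and linear recurrences. Is high complexity special to such designs, or is it the rule? Second, a distribution with huge numerators may still have a short description. Indeed, each of the designed equilibria can be recomputed from the number $n$ alone. Is there a space requirement that binds every algorithm?

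We answer both questions for constant-sum games with binary payoffs, with the exact leading constants. Almost every such game demands superexponential complexity, and its equilibrium cannot be stored in substantially fewer than $n^2/4$ bits.

\subsection{Model and motivation}
We use the measure of~\cite{OR}.

\begin{definition}
The \emph{complexity} $C(x)$ of a rational distribution $x$ is the least positive integer $q$ for which $qx$ is integral. For a game $(A,B)$, let $C_i(A,B)$ be the least complexity of a NE strategy of player $i$. In the \emph{$(c_1,c_2)$-bounded-randomness game}, player $i$ is confined to strategies of complexity at most $c_i$.
\end{definition}

To discuss space without fixing a representation, we allow arbitrary samplers.

\begin{definition}
A \emph{sampler} is a procedure that reads a bit string, called its \emph{data}, flips coins, and outputs a pure strategy. It may depend on $n$ in any way and may use unlimited time and work space, but the data are its only access to the game. It \emph{plays $x$ from $s$ bits} if some data of length at most $s$ make its output distribution exactly $x$.
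\end{definition}

Throughout, $A$ is uniformly random in $\{0,1\}^{n\times n}$ and $B=\one_{n\times n}-A$. Some conflict of interest is needed for the questions to have content: if $A$ and $B$ were independent, then almost every game would have an outcome paying 1 to both players, and hence a pure NE.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for all large $n$. Here $c>0$ and the threshold on $n$ may depend on fixed parameters such as $\e$.

\subsection{Our results}
Our main theorem determines the complexity up to a factor $e^{\e n}$, in terms of the support size.

\begin{theorem}\label{thm:main}
Fix $\e>0$. W.o.p.\ the game $(A,B)$ has a unique NE, its two supports have a common size $k$ with $|k-n/2|\le\e n$, and each of the three numbers
\[
C_1(A,B),\qquad C_2(A,B),\qquad\text{the reduced denominator of the value}
\]
lies between $e^{-\e n}\,2^{-k}\sqrt{k!}$ and $e^{\e n}\,2^{-k}\sqrt{k!}$. In particular, w.o.p.\ all three lie between $n^{(1/4-\e)n}$ and $n^{(1/4+\e)n}$.
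\end{theorem}

Uniqueness and the asymptotic support size are due to Zhou~\cite{Zhou}. The estimates on the three denominators are new. They show that a typical game is superexponentially more demanding than the constructions of~\cite{OR}, and that $C_1/C_2$ is typically subexponential.

By \cite[Theorem 5]{OR}, the bounded-randomness game has a NE exactly when some NE of $(A,B)$ is within both capabilities. So we obtain a sharp threshold.

\begin{corollary}
Fix $\e>0$. W.o.p.\ the $(c_1,c_2)$-bounded-randomness version of $(A,B)$ has a NE whenever $\min(c_1,c_2)\ge n^{(1/4+\e)n}$, and has none whenever $\min(c_1,c_2)\le n^{(1/4-\e)n}$.
\end{corollary}

By Cramer's rule, the equilibrium probabilities are ratios of determinants, and random determinants are large. The difficulty is to rule out cancellation in these ratios.

\begin{example}
Let $n=2^j-1$, index the strategies by the nonzero vectors of $\mathbb{F}_2^j$, and let player 1 receive $\inp{a,b}\bmod2$ at the outcome $(a,b)$. This matrix has determinant $\pm2^{-n}(n+1)^{(n+1)/2}$, the largest possible for a binary matrix. Yet the unique NE of the constant-sum game is uniform, and its complexity is only $n$.
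\end{example}

The cancellation is the gcd of the maximal minors of a $(k+1)\times k$ matrix. The equilibrium selects this matrix among roughly $4^n$ candidates, so its entries are not independent. Our proof has two parts. We first show that certain estimates for a fixed submatrix carry over to the selected one, at a subexponential cost in probability. We then bound the gcd with an exponentially small failure probability, which absorbs that cost. The second part rests on an anti-concentration estimate that holds for all moduli at once, including composite ones.

The bound on the gcd also leads to the space requirement.

\begin{theorem}\label{thm:space}
Fix $\e>0$. The following statements hold for the NE strategy of either player in $(A,B)$.
\begin{enumerate}
\item For every sampler, w.o.p.\ it cannot play this strategy from $(1/4-\e)n^2$ bits. The probability bound does not depend on the sampler.
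\item There is a sampler with $O(\log^2n)$ work space that w.o.p.\ plays this strategy from $(1/4+\e)n^2$ bits.
\item W.o.p.\ the numerators of this strategy, written in binary, occupy between $(1/8-\e)n^2\log_2n$ and $(1/8+\e)n^2\log_2n$ bits.
\end{enumerate}
\end{theorem}

Thus storing the numerators typically wastes a factor of about $\frac12\log_2n$. An asymptotically optimal way to remember the strategy is to remember the payoffs on the two supports. To prove Item 1, we show that the strategy nearly determines those payoffs.

Finally, the asymmetry between players found in~\cite{OR} has a version that holds for all samplers.

\begin{theorem}\label{thm:asym}
Fix $\e>0$, and let $G=\left(\begin{smallmatrix}0&B\\A^T&0\end{smallmatrix}\right)$. W.o.p.\ the imitation game $(I_{2n},G)$ has a unique NE, and
\[
C_1(I_{2n},G)\ge n^{(1/4-\e)n},\qquad C_2(I_{2n},G)\le2n .
\]
A single sampler w.o.p.\ plays the strategy of player 2 from $2n$ bits. For every sampler, w.o.p.\ it cannot play the strategy of player 1 from $(1/4-\e)n^2$ bits.
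\end{theorem}

\paragraph{Relationship with entropy and approximate NEs.}
These results concern the memory needed for exact play. The expected number of coin flips can always be kept at $O(\log n)$~\cite{KY}. For a fixed additive error, there are near-optimal strategies that are uniform on multisets of size $O(\log n)$~\cite{LY}, and these take only $O(\log^2n)$ bits to store.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setup} fixes notation and states the results that we import. Section~\ref{sec:basic} collects basic lemmas, which are proved in Appendix~\ref{app:basic}. Section~\ref{sec:bounds} states the main lemmas and derives the three theorems from them. Those lemmas are proved in Appendices~\ref{app:transfer}--\ref{app:size}.

\section{Related Work}\label{sec:related}
\subsection{Worst-Case Constructions}
Alon and V\~u~\cite{AV} constructed binary matrices whose inverses have entries of size $n^{(1/2+o(1))n}$. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas~\cite{HIPT} constructed win-lose games whose unique optimal strategy uses a probability as small as $n^{-\Omega(n)}$. This already forces complexity $n^{\Omega(n)}$ in the worst case. Like the games of~\cite{OR}, these families are explicit, so their equilibria have short descriptions. They give no information on typical games or on arbitrary samplers.

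\subsection{Random Zero-Sum Games}
Changing the signs of rows and columns is a classical tool for random games~\cite{Cover}. Jonasson~\cite{Jon} studied the support size for Gaussian payoffs, and Cosson and Massouli\'e~\cite{CM} studied the value.

The closest work is that of Zhou~\cite{Zhou}. For symmetric payoff laws of finite variance, it finds the joint limit law of the support size and the value, and proves uniqueness with overwhelming probability. We use its uniqueness theorem and its tail bound for the value. The uniqueness proof there deletes one row and lists subexponentially many candidate supports. Lemma~\ref{lem:transfer} below is a statement of the same kind, in which many rows and columns are deleted. These limit theorems describe the equilibrium as a real vector, whereas our question concerns its denominators.

\subsection{Random Integer Matrices}
Nguyen and Wood~\cite{NW} found the limiting distribution of the cokernel of a rectangular matrix with independent entries. Their results imply that the gcd of the maximal minors of a $(k+1)\times k$ random binary matrix is bounded in probability. A limit law does not survive the selection of the support, and so we need an exponential estimate. From that line of work we take the idea of tracking only the divisors of a nonzero minor.

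Our modular estimate uses the comparison with a lazy random vector due to Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, and the level sets of Hal\'asz~\cite{Hal}. Tao and Vu~\cite{TV} combined this comparison with Freiman-type theorems, and Maples~\cite{Map} adapted it to finite fields. The net arguments in Lemma~\ref{lem:spread} follow Rudelson and Vershynin~\cite{RV08,RV16}.

\section{Problem Setup}\label{sec:setup}
\paragraph{Games:}
Let $W=2A-\one_{n\times n}$, a matrix of independent uniform signs. The NEs of $(A,B)$ are the optimal pairs of the zero-sum game $W$. We write $v$ for the value of $W$ and $u=(1+v)/2$ for the value of $A$. The map $W\mapsto-W^T$ preserves the distribution and exchanges the players, so most statements need a proof for player 1 only.

When the NE is unique we denote it by $(x,y)$, its supports by $I,J$, and we set $\hat x=x/\norm x$ and $\hat y=y/\norm y$. Norms are Euclidean for vectors and operator norms for matrices. Note that $\norm x\ge n^{-1/2}$. We always assume that $n$ is large.

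\paragraph{Linear algebra:}
As in~\cite{OR}, $K(M)=\one^T\adj(M)\one$ is the sum of the cofactors of a square matrix $M$. Its singular values are $\sigma_1(M)\le\sigma_2(M)\le\cdots$, in increasing order. For an integer matrix $M$, let $d_s(M)$ be the gcd of its $s\times s$ minors, with $d_0(M)=1$. Unimodular row and column operations preserve $d_s$.

A \emph{switching} of $W$ is a matrix $DWE$, where $D,E$ are diagonal with entries $\pm1$. Let $\T=\R/\Z$. For $\varphi\in\T^m$, the symbol $\norm\varphi$ denotes the Euclidean distance from $\varphi$ to $0$. We will use that for $0<\zeta<1$ the unit ball of $\R^m$ has a $\zeta$-net of size at most $(3/\zeta)^m$.

\paragraph{Imported results:}
Besides textbook inequalities, we rely on four facts.

\begin{fact}[{\cite[Theorem 3.2; Section 2.4 and (4.3)]{Zhou}}]\label{f:zhou}
W.o.p.\ the game $W$ has a unique NE, and $|I|=|J|$. For every fixed $\tau>0$, w.o.p.\ $|v|\le\tau/\sqrt n$.
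\end{fact}

\begin{fact}[norm bound and quarter-circle law~\cite{Tao,GZ}]\label{f:qc}
W.o.p.\ $\norm W\le3\sqrt n$. Let $M$ be a uniform $k\times k$ sign matrix, let $f:[0,\infty)\to\R$ be Lipschitz and constant on $[2,\infty)$, and let $\e>0$. There is $c>0$ such that for large $k$,
\[
\Pr\left[\,\left|\frac1k\sum_rf\Big(\frac{\sigma_r(M)}{\sqrt k}\Big)-\frac1\pi\int_0^2f(s)\sqrt{4-s^2}\,ds\right|>\e\right]\le e^{-ck^2}.
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.4]{Ngu}}]\label{f:ngu}
There are absolute constants $L_0,c>0$ such that a uniform $k\times k$ sign matrix $M$ satisfies, for all $1\le r<ck$ and $s>0$,
\[
\Pr\big[\sigma_r(M)\le sr/\sqrt k\big]\le(L_0s)^{r^2/2}+e^{-ck}.
\]
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{San}}]\label{f:san}
Let $S$ be a finite nonempty subset of an abelian group with $|S+S|\le\lambda|S|$, where $\lambda\ge2$. Then $S+S-S-S$ contains a set $H_0+P_1+\dots+P_d$ of size at least $e^{-O(\log^7\lambda)}|S|$. Here $H_0$ is a finite subgroup, $d=O(\log^6\lambda)$, and each $P_i$ has the form $\{l\psi_i:|l|\le L_i\}$.
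\end{fact}

\section{Basic Properties}\label{sec:basic}
The three lemmas of this section are proved in Appendix~\ref{app:basic}. The first one expresses the denominators through minors.

\begin{lemma}\label{lem:formula}
Suppose that the NE is unique and $|I|=|J|=k$. Let $M=W_{I,J}$ and $K=K(A_{I,J})$. Let $N$ and $N'$ be obtained from $M$ and $A_{I,J}$, respectively, by placing an all-ones row on top. Let $g_1$ and $g_2$ be the gcds of the entries of $\one^T\adj(A_{I,J})$ and of $\adj(A_{I,J})\one$, respectively.
\begin{enumerate}
\item The pure best responses to $y$ and $x$ are exactly $I$ and $J$. The matrices $N,N'$ have rank $k$, and their left kernels are spanned by $(-v,x_I)$ and $(-u,x_I)$.
\item $K\ne0$ and $x_I^T=\one^T\adj(A_{I,J})/K$. Moreover $C(x)=|K|/g_1$ and $C(y)=|K|/g_2$, and the reduced denominator of $u$ lies between $|K|/(g_1g_2)$ and $|K|$.
\item $K(M)=2^{k-1}K$, $|\det M|\le|K(M)|$, $d_k(N')=g_1$ and $d_k(N)=2^{k-1}g_1$.
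\end{enumerate}
\end{lemma}

The second one describes how a new row changes the gcd of minors. An integer vector is \emph{primitive} if its entries have gcd 1.

\begin{lemma}\label{lem:smith}
Let $M$ be an integer matrix of rank at least $s\ge1$, let $f=d_s(M)/d_{s-1}(M)$, and let $S$ be a set of $s$ columns. There is a primitive vector $\xi$, supported on $S$, with $M\xi\equiv0\pmod f$ and with the following property. If $M^X$ results from $M$ by appending any integer row $X$, then $d_s(M^X)/d_{s-1}(M)$ is a positive integer that divides both $f$ and $\inp{X,\xi}$.
\end{lemma}

The third one says that few of the strict equilibrium inequalities are close to being tight.

\begin{lemma}\label{lem:spread}
There is an absolute constant $\alpha>0$ such that w.o.p.\ $|I|\ge\alpha n$. For every $\eta>0$ there is $\delta>0$ such that, w.o.p., at most $\eta n$ of the $n$ numbers
\[
\sqrt n\,\hat x_i\quad(i\in I),\qquad(W^T\hat x)_j\quad(j\notin J)
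\]
are at most $\delta$.
\end{lemma}

\section{Typical-Case Bounds}\label{sec:bounds}
\subsection{From a Fixed Support to the Equilibrium Support}\label{sec:transfer}
Let $t=\lceil n^{2/3}\rceil$. We will set aside $t$ rows and $t$ columns that the players rarely use, and treat their entries as fresh randomness.

\begin{definition}
A \emph{frame} is a tuple $F=(I,J,R,T)$, where $I,J\subseteq[n]$ have a common size $k\ge\alpha n$, and $R$ and $T$ are ordered lists of $t$ distinct elements of $I$ and $J$, respectively. Its \emph{core} consists of the entries $W_{i,j}$ with $i\in[n]\setminus R$ and $j\in[n]\setminus T$. The frame is \emph{active} for $W$ if $W$ has a unique NE, its supports are $I$ and $J$, and $\norm{\hat x_R},\norm{\hat y_T}\le n^{-1/10}$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Fix $c>0$. For each frame $F$ let $\mathcal B_F$ be an event of one of two types:
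\begin{enumerate}
\item[(a)] $\mathcal B_F$ is invariant under switching, and $\Pr[\mathcal B_F]\le e^{-cn}$;
\item[(b)] given any values of the core of $F$, the conditional probability of $\mathcal B_F$ is at most $e^{-cn}$.
\end{enumerate}
Then w.o.p.\ there is no active frame $F$ for which $\mathcal B_F$ occurs. In addition, for every $\e>0$, w.o.p.\ an active frame exists and $\big||I|-n/2\big|\le\e n$.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. There are $4^ne^{o(n)}$ frames. We show that a given frame is compatible with the core of only subexponentially many of the $4^n$ switchings of a matrix, so the two counts nearly cancel. In view of the last sentence of the lemma, all later arguments consider only frames with $k\ge n/3$.

\subsection{Bounding the Cancellation}\label{sec:gcd}
The proofs for this subsection are in Appendix~\ref{app:gcd}. Let $b=\lceil n^{1/20}\rceil$ and $Q=2(b!)^2$, so that $\log Q=O(n^{1/20}\log n)$. Fix an absolute constant $0<\beta\le1/352$ so small that $[n]$ has at most $e^{n/64}$ subsets of size at most $\beta n$. Put $\gamma=\beta/640$.

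\begin{definition}
A family of sign vectors is \emph{rich} if the following holds for every set $S$ of at most $\beta n$ coordinates and every $j\in S$. Some integer combination of the vectors, with coefficients at most $Q^2$ in absolute value, has restriction $Qe_j$ to $S$.
\end{definition}

Richness survives adding vectors, deleting coordinates, and changing the signs of vectors or of coordinates.

\begin{lemma}\label{lem:rich}
If $m\le n$ and $n/4\le h\le n$, then $h$ independent uniform vectors in $\{\pm1\}^m$ are rich with probability at least $1-e^{-n/64}$.
\end{lemma}

For $\theta\in\T^m$, let $\rho(\theta)$ be the probability that $\inp{X,\theta}=0$ in $\T$, where $X$ is uniform in $\{\pm1\}^m$. The next lemma says that a congruence which holds for all rows of a suitable submatrix is unlikely to hold for a fresh row.

\begin{lemma}\label{lem:modular}
W.o.p.\ the following holds. Let $V$ be any submatrix of $W$ or $W^T$ that has $m\ge n/4$ columns and rich rows. Let $V^+$ be either $V$, or $V$ with an all-ones row appended. If $V^+$ has rank $m$, then every $\theta\in\T^m$ with $V^+\theta=0$ has finite order and satisfies
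\[
\rho(\theta)\le\frac{6e^{n^{1/4}}}{\min(\ord\theta,\,e^{\gamma n})}.
\]
\end{lemma}

We apply Lemmas~\ref{lem:smith} and~\ref{lem:modular} while restoring, one at a time, the $2t$ lines that an active frame sets aside. This gives the key estimate.

\begin{lemma}\label{lem:gcd}
For every $\e>0$, w.o.p.\ $g_1,g_2\le e^{\e n}$.
\end{lemma}

\subsection{The Complexity of the Equilibrium}\label{sec:complexity}
It remains to estimate the denominator before cancellation. The next lemma is proved in Appendix~\ref{app:size}.

\begin{lemma}\label{lem:det}
There is an absolute constant $c_0>0$ such that for every $\e>0$, w.o.p.\ the $k\times k$ matrix $M=W_{I,J}$ on the equilibrium supports satisfies
\[
\sigma_r(M)\ge\frac{c_0r}{\sqrt k}\,e^{-\e k/r^2}\quad(1\le r\le k),
\qquad e^{-\e n}\le\frac{|K(M)|}{\sqrt{k!}}\le e^{\e n}.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Fact~\ref{f:zhou} and Lemma~\ref{lem:transfer} give uniqueness and the support size. Apply Lemmas~\ref{lem:gcd} and~\ref{lem:det} with $\e/4$. By Lemma~\ref{lem:formula}, each of the three numbers lies between $2^{1-k}|K(M)|/(g_1g_2)$ and $2^{1-k}|K(M)|$. This gives the first estimate. The second follows from $\log(2^{-k}\sqrt{k!})=\frac k2\log n+O(n)$.
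\qed\end{proof}

\subsection{Space Requirements of Arbitrary Samplers}\label{sec:space}
Every column $z$ of $W_{I,J}$ satisfies $\inp{x_I,z}=v$. Few other sign vectors do, as we show in Appendix~\ref{app:size}.

\begin{lemma}\label{lem:few}
For every $\e>0$, w.o.p.\ at most $e^{\e n}$ vectors $z\in\{\pm1\}^I$ satisfy $\inp{x_I,z}=v$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:space}]
\emph{Item 1.} Let $\e'$ be small compared with $\e$. Let $\mathcal G$ be the event that the conclusions of Theorem~\ref{thm:main} and Lemma~\ref{lem:few} hold with $\e'$.

Fix a distribution $x^0$ whose support $I$ has size $k\ge(1/2-\e')n$. Suppose that $\mathcal G$ holds and $x=x^0$. Then some $k$ columns of $W_{I,[n]}$ lie in one level set of $z\mapsto\inp{x^0_I,z}$, and this level set contains at most $e^{\e'n}$ sign vectors. There are at most $2^n$ choices for the set of columns, and its first column determines the level set. Hence
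\[
\Pr[\mathcal G,\ x=x^0]\le2^n\big(e^{\e'n}2^{-k}\big)^{k-1}\le2^{-(1/4-\e/2)n^2}.
\]
For $x^0$ with a smaller support this probability is $0$. A sampler plays at most $2^{(1/4-\e)n^2+1}$ distributions from $(1/4-\e)n^2$ bits. So $x$ is one of them with probability at most $\Pr[\text{not }\mathcal G]+2^{1-\e n^2/2}$.

\emph{Item 2.} The data are $I$ and $A_{I,J}$, which take $n+k^2$ bits. By Lemma~\ref{lem:formula}, $x_I$ is proportional to $(p_i)_{i\in I}$, where $p_i$ is the absolute value of the $i$th entry of $\one^T\adj(A_{I,J})$. Each $p_i$ is the absolute value of a binary determinant. Integer determinants are in uniform $\mathrm{NC}^2$~\cite{Cook}, so any bit of $p_i$ or of $s_i=\sum_{i'\ge i}p_{i'}$ can be recomputed in space $O(\log^2n)$.

The sampler scans $I$ in increasing order and stops at $i$ with probability $p_i/s_i$. To do so, it generates a uniform bit string as long as the binary expansion of $s_i$, from the most significant bit down, and compares it on the fly with $p_i$ and $s_i$. It retries if the number is at least $s_i$, stops if the number is below $p_i$, and otherwise moves on.

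\emph{Item 3.} Each of the $k$ nonzero numerators is at most $C(x)$. By Lemma~\ref{lem:spread}, all but $\eta n$ of the indices $i\in I$ have $x_i\ge\delta/n$, and so have numerator at least $\delta C(x)/n$. Take $\eta$ small and apply Theorem~\ref{thm:main}.
\qed\end{proof}

\subsection{Imitation Games}
The matrix $G$ comes from the standard symmetrization of a bimatrix game; see~\cite{MT} for its connection with imitation games.

\begin{proof}[of Theorem~\ref{thm:asym}]
Assume the conclusion of Theorem~\ref{thm:main}, and that $0<u<1$, which holds w.o.p.\ by Fact~\ref{f:zhou}. Then $A$ has no zero column and $B$ has no zero row. Let $(z,w)$ be a NE of $(I_{2n},G)$, and write $z=(z^1,z^2)$. The best-response conditions give
\begin{equation}\label{eq:imit}
\supp z\subseteq\argmax_iw_i\subseteq\supp w\subseteq\argmax_i(G^Tz)_i,\qquad G^Tz=(Az^2,B^Tz^1).
\end{equation}
If $z^1=0$, then \eqref{eq:imit} forces $Az^2=0$, which is impossible. Likewise $z^2\ne0$. So the normalizations of $z^1$ and $z^2$ form a NE of $(A,B)$, and they must be $x$ and $y$. The two blocks of $G^Tz$ have the same maximum, which forces $z=(ux,(1-u)y)$.

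By Item 1 of Lemma~\ref{lem:formula}, the first and last sets in \eqref{eq:imit} now coincide. Thus $w$ is uniform on $\supp z$, and the NE is unique. We have $C(w)=2k$, and $w$ is specified by its support, which takes $2n$ bits.

Finally, $x$ is the normalized first block of $z$. Hence $C(z)\ge C(x)$, and rejection turns any sampler for $z$ into a sampler for $x$ with the same data. Theorems~\ref{thm:main} and~\ref{thm:space} complete the proof.
\qed\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} N. Alon and V. H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 1997.
\bibitem{BKS} H. F. Bohnenblust, S. Karlin and L. S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}, 1950.
\bibitem{Cook} S. A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Inform. and Control} 64, 1985.
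\bibitem{CM} R. Cosson and L. Massouli\'e. The value of random zero-sum games. arXiv:2601.07759, 2026.
\bibitem{Cover} T. M. Cover. The probability that a random game is unfair. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{GZ} A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5, 2000.
\bibitem{Hal} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 1977.
\bibitem{HIPT} K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii and E. Tsigaridas. Patience of matrix games. \emph{Discrete Appl. Math.} 161, 2013.
\bibitem{Jon} J. Jonasson. On the optimal strategy in a random game. \emph{Electron. Commun. Probab.} 9, 2004.
\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} 8, 1995.
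\bibitem{KY} D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity}, 1976.
\bibitem{LY} R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.
\bibitem{Map} K. Maples. Singularity of random matrices over finite fields. arXiv:1012.2372, 2010.
\bibitem{MT} A. McLennan and R. Tourky. Simple complexity from imitation games. \emph{Games Econom. Behav.} 68, 2010.
\bibitem{Ngu} H. H. Nguyen. Random matrices: overcrowding estimates for the spectrum. \emph{J. Funct. Anal.} 275, 2018. arXiv:1709.06682.
\bibitem{NW} H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. \emph{Invent. Math.} 228, 2022.
\bibitem{OR} E. Orzech and M. Rinard. Randomness requirements and asymmetries in Nash equilibria. arXiv:2312.17364, 2023.
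\bibitem{RV08} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 2008.
\bibitem{RV16} M. Rudelson and R. Vershynin. No-gaps delocalization for general random matrices. \emph{Geom. Funct. Anal.} 26, 2016.
\bibitem{San} T. Sanders. On the Bogolyubov--Ruzsa lemma. \emph{Anal. PDE} 5, 2012.
\bibitem{Tao} T. Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.
\bibitem{TV} T. Tao and V. Vu. On the singularity probability of random Bernoulli matrices. \emph{J. Amer. Math. Soc.} 20, 2007.
\bibitem{Weyl} H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Natl. Acad. Sci. USA} 35, 1949.
\bibitem{Zhou} H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:basic}}\label{app:basic}
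\begin{proof}[of Lemma~\ref{lem:formula}]
Every matrix game has an optimal pair in which all pure best responses are used~\cite{BKS}. By uniqueness, $(x,y)$ is such a pair. If $Nz=0$ with $z\in\R^J$, it follows that $y+sz$ is optimal for small $|s|$, and so $z=0$. Thus $N$ has rank $k$, and so does the row-equivalent matrix $N'$. Their left kernels are one-dimensional and contain the stated vectors. This proves Item 1.

Put $p^T=\one^T\adj(A_{I,J})$, so that $p^TA_{I,J}=\det(A_{I,J})\one^T$. The vector $(-\det A_{I,J},p)$ lies in the left kernel of $N'$. Its entries are the maximal minors of $N'$ up to sign, so it is nonzero. It therefore equals $K\cdot(-u,x_I)$ with $K\ne0$. This gives $C(x)=|K|/g_1$ and $u=\det(A_{I,J})/K$. The argument for $y$ is the same. The identity for $p^TA_{I,J}$ also shows that $g_1$ divides $\det A_{I,J}$, so $d_k(N')=g_1$.

Write $P=\adj(A_{I,J})$. By Jacobi's identity, $\det A_{I,J}$ divides every $2\times2$ minor of $P$. So for all $i,j$ it divides
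\[
\sum_{i',j'}(P_{j,i}P_{j',i'}-P_{j,i'}P_{j',i})=KP_{j,i}-(P\one)_j(\one^TP)_i .
\]
Hence $\gcd(\det A_{I,J},K)$ divides all the products $(P\one)_j(\one^TP)_i$, and so it divides $g_1g_2$. This completes Item 2.

The $i$th entry of $\one^T\adj(M)$ is the determinant of $M$ with row $i$ replaced by $\one^T$. Adding that row to the others shows that this entry is $2^{k-1}p_i$. Hence $K(M)=2^{k-1}K$. The reasoning used for $N'$ now gives $d_k(N)=2^{k-1}g_1$ and $\det M=vK(M)$. Since $|v|\le1$, Item 3 follows.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:smith}]
Let $M$ have $m$ columns. Take unimodular $U,U'$ such that $UMU'$ is in Smith normal form, with diagonal $f_1\mid f_2\mid\cdots$. Then $f=f_s$. The columns $w_s,\dots,w_m$ of $U'$ satisfy $Mw_l\equiv0\pmod f$.

Let $q=d_s(M^X)/d_{s-1}(M)$. Laplace expansion shows that $q$ is an integer. Since $d_s(M^X)$ divides $d_s(M)\ne0$, it is positive and divides $f$. The matrix $M^X$ is equivalent to $UMU'$ with the row $(\inp{X,w_l})_l$ appended. For each $l\ge s$, that matrix has $f_1\cdots f_{s-1}\inp{X,w_l}$ as an $s\times s$ minor. So $q$ divides $\inp{X,w_l}$.

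Some integer combination of the $m-s+1$ vectors $w_s,\dots,w_m$, with coprime coefficients, vanishes on the $m-s$ coordinates outside $S$. It is primitive because $U'$ is unimodular. Take it as $\xi$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:spread}]
We may assume $\eta<1$, and we will choose $\delta\le1/4$. By Facts~\ref{f:zhou} and~\ref{f:qc}, we may assume that the NE is unique, $|I|=|J|$, $\norm W\le3\sqrt n$ and $|v|\le\delta/\sqrt n$. Then $(W^T\hat x)_j\ge-\delta$ for all $j$, and $|(W^T\hat x)_j|\le\delta$ for $j\in J$.

Call a unit vector \emph{compressible} if it is within distance $\alpha$ of a vector with at most $\alpha n$ nonzero entries. For a fixed unit vector $w$, the Paley--Zygmund inequality and symmetry give $\Pr[(W^Tw)_j\le-1/2]\ge3/32$. By Hoeffding's inequality, at least $n/16$ entries of $W^Tw$ are at most $-1/2$, except with probability $e^{-n/512}$.

The compressible vectors have a $4\alpha$-net of unit vectors of size at most $\binom n{\lfloor\alpha n\rfloor}(3/\alpha)^{\alpha n}$. For a small absolute $\alpha<1/192$, w.o.p.\ every net point $w$ therefore has the property above. For each of them,
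\[
3\sqrt n\,\norm{\hat x-w}\ge\norm{W^T(\hat x-w)}\ge\sqrt n/16,
\]
and so $\norm{\hat x-w}>4\alpha$. Thus $\hat x$ is incompressible, and in particular $|I|\ge\alpha n$.

Let $w$ be any fixed incompressible unit vector. After its $\lfloor\alpha n\rfloor$ largest entries are removed, the rest has norm at least $\alpha$ and entries of size at most $(\alpha n)^{-1/2}$. The Berry--Esseen theorem then gives an absolute constant $L\ge1$ with
\begin{equation}\label{eq:be}
\Pr\big[|(W^Tw)_j|\le s\big]\le Ls\qquad\text{for all }s\ge n^{-1/2}.
\end{equation}

Suppose that the second claim fails. Then the sets
\[
P=\{i:\hat x_i\le\delta/\sqrt n\},\qquad P'=\{j:|(W^T\hat x)_j|\le\delta\}
\]
satisfy $|P|+|P'|\ge(1+\eta)n$. For each possible $P$, the incompressible unit vectors with $\norm{w_P}\le\delta$ have a $4\delta$-net, made of such vectors, of size at most $(3/\delta)^{n-|P|}$. A net point $w$ within $4\delta$ of $\hat x$ has $\norm{(W^Tw)_{P'}}\le13\delta\sqrt n$. So at least $n-|P|+\eta n/2$ entries of $W^Tw$ have absolute value at most $19\delta/\sqrt\eta$.

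Take a union bound over $P$, the net point and the set of entries. By \eqref{eq:be}, the total probability is at most
\[
4^n\big(57L/\sqrt\eta\big)^n\,\delta^{\eta n/2}.
\]
This is below $e^{-n}$ when $\delta$ is small enough.
\qed\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Let $\e_0>0$. Choose constants in $(0,1)$ in the following order:
\begin{itemize}
\item $\eta$ such that $[n]$ has at most $e^{\e_0n/4}$ subsets of size at most $2\eta n$;
\item $\delta$ as in Lemma~\ref{lem:spread};
\item $\zeta$ such that $85\zeta^2\le\eta\delta^2$;
\item $\kappa$ such that $(3/\zeta)^{2\kappa}\le e^{\e_0/4}$;
\item $\tau=\zeta\kappa\sqrt\alpha/2$.
\end{itemize}
Call a sign matrix \emph{regular} if it has all of the following properties:
\begin{itemize}
\item it has a unique NE, whose supports have a common size $k\ge\alpha n$;
\item its norm is at most $3\sqrt n$, and its value is at most $\tau/\sqrt n$ in absolute value;
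\item the conclusion of Lemma~\ref{lem:spread} holds for both players;
\item its submatrix on the supports has at most $\kappa n$ singular values in $[0,\kappa\sqrt k]$.
\end{itemize}
W.o.p.\ $W$ is regular. For the last property, note that the quarter-circle density is at most $2/\pi<1$, and use Fact~\ref{f:qc} with a union bound over all square submatrices of order at least $\alpha n$.

For a frame $F=(I,J,R,T)$, let $\mathcal E_F$ be the set of sign matrices that share their core with some regular matrix for which $F$ is active.

\medskip\noindent\textbf{Claim.} \emph{For every sign matrix $W$ and every frame $F$, at most $e^{\e_0n}$ of the $4^n$ pairs $(D,E)$ satisfy $DWE\in\mathcal E_F$.}

\begin{proof}
Let $Z$ be $W$ with the rows in $R$ and the columns in $T$ set to zero. Let $U\subseteq\R^I$ be spanned by the left singular vectors of $Z_{I,J}$ whose singular values are at most $\kappa\sqrt k$. Fix a smallest $\zeta$-net of the unit ball of $U$. None of these objects depends on $(D,E)$.

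Suppose that $DWE\in\mathcal E_F$. Let $W'$ be a regular matrix that witnesses this, and let $(x,y)$ be its NE. Then $DZE$ is $W'$ with the same rows and columns set to zero. This change has rank at most $2t$ and does not increase the norm. So $\norm Z\le3\sqrt n$ and $\dim U\le\kappa n+2t\le2\kappa n$, and the net has at most $e^{\e_0n/4}$ points.

Put $w=D\hat x$, and regard $\hat x_R$ as a vector of $\R^n$. Then $(Z^Tw)_j=0$ for $j\in T$, and
\begin{equation}\label{eq:switch}
E_{j,j}(Z^Tw)_j=(W'^T\hat x)_j-(W'^T\hat x_R)_j\qquad(j\notin T).
\end{equation}
We have $\norm{W'^T\hat x_R}\le3n^{2/5}$, and $|(W'^T\hat x)_j|\le\tau$ for $j\in J$. Hence $\norm{(Z^Tw)_J}\le2\tau\sqrt n$. The distance from $w$ to $U$ is therefore at most $2\tau\sqrt n/(\kappa\sqrt k)\le\zeta$. Choose a net point $w^0$ with $\norm{w-w^0}\le2\zeta$.

We now read most of the signs from $w^0$. If $i\in I$ and $\sqrt n\,\hat x_i>\delta$, then $D_{i,i}=\sign w^0_i$ unless $|w_i-w_i^0|>\delta/\sqrt n$. This exception occurs for at most $4\zeta^2n/\delta^2$ indices.

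By \eqref{eq:switch}, the vectors $EZ^Tw^0$ and $W'^T\hat x$, restricted to $[n]\setminus J$, are at distance at most $6\zeta\sqrt n+3n^{2/5}\le9\zeta\sqrt n$. So if $j\notin J$ and $(W'^T\hat x)_j>\delta$, then $E_{j,j}=\sign(Z^Tw^0)_j$, with at most $81\zeta^2n/\delta^2$ exceptions.

By regularity and the choice of $\zeta$, the point $w^0$ thus predicts all but $2\eta n$ of the $n$ signs $D_{i,i}$ $(i\in I)$ and $E_{j,j}$ $(j\notin J)$. These signs have at most $e^{\e_0n/2}$ joint values. The same argument for player 2 applies to the other $n$ signs.
\qed\end{proof}

Switching preserves the distribution of $W$. Averaging over $(D,E)$, the Claim gives
\begin{equation}\label{eq:avg}
\Pr[\mathcal E_F\cap\mathcal B]\le4^{-n}e^{\e_0n}\Pr[\mathcal B]
\end{equation}
for every switching-invariant event $\mathcal B$. In particular $\Pr[\mathcal E_F]\le4^{-n}e^{\e_0n}$.

It follows that $\Pr[\mathcal E_F\cap\mathcal B_F]\le4^{-n}e^{(\e_0-c)n}$. For type (a) this is \eqref{eq:avg}. For type (b) it holds because $\mathcal E_F$ depends only on the core. If $W$ is regular and $F$ is active for $W$, then $W\in\mathcal E_F$. There are at most $4^nn^{2t}=4^ne^{o(n)}$ frames, so the choice $\e_0=c/2$ proves the first assertion.

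Every regular matrix has an active frame: take the $t$ least likely strategies in each support, for which $\norm{\hat x_R}^2,\norm{\hat y_T}^2\le t/k$. By Hoeffding's inequality, at most $2e^{-2\e^2n}4^nn^{2t}$ frames have $|k-n/2|>\e n$. Summing $\Pr[\mathcal E_F]$ over them with $\e_0=\e^2$ proves the second assertion. \qed

\section{Omitted Proofs in Section~\ref{sec:gcd}}\label{app:gcd}
\subsection{Proof of Lemma~\ref{lem:rich}}
Fix $S$ with $1\le|S|\le\beta n$, and let $X_1,\dots,X_h$ be the restrictions of the vectors to $S$. Define
\[
\Sigma_l=\Big\{\sum_{i\le l}a_iX_i:a_i\in\{0,\dots,b-1\}\Big\}.
\]
Say that $z\in\{\pm1\}^S$ is \emph{captured} at time $l$ if $az\in\Sigma_l-\Sigma_l$ for some integer $1\le a<b$. A captured vector stays captured.

If $X_{l+1}$ is not captured at time $l$, then $|\Sigma_{l+1}|=b|\Sigma_l|$. Since $|\Sigma_h|\le(2bn)^{|S|}\le b^{22|S|}$, this happens for at most $22\beta n\le h/4$ values of $l$. On the other hand, it has conditional probability at least $1/2$ as long as at most half of the cube is captured. Comparison with a binomial variable shows that more than half of the cube is captured at time $h$, except with probability $e^{-h/8}\le e^{-n/32}$.

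In that case, for each $j\in S$ there are captured vectors $z,z'$ with $z-z'=2e_j$. Let $a,a'$ be their multipliers. Then $2aa'e_j=a'(az)-a(a'z')$ is an integer combination of the $X_i$ with coefficients at most $2b^2$ in absolute value. Multiplying by the integer $Q/(2aa')$ gives $Qe_j$, with coefficients at most $Q^2$. A union bound over $S$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:modular}}
Let $V,V^+,\theta$ satisfy the hypotheses. The order of $\theta$ is finite because $V^+$ has rank $m$. Let $H\subset\T^m$ be the cyclic group generated by $2\theta$, so that $|H|\ge\frac12\ord\theta$. Put $H(r)=\{\varphi\in H:\norm\varphi\le r\}$. The first two steps are deterministic.

\paragraph{Step 1: large balls in $H$ grow fast.}
We claim that
\begin{equation}\label{eq:growth}
r^2\le\gamma n\ \text{ and }\ |H(r)|>e^{n^{1/4}}\quad\Longrightarrow\quad|H(2r)|\ge2n^3|H(r)|.
\end{equation}
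Suppose otherwise. By Fact~\ref{f:san}, $H(4r)$ contains a set $H_0+P_1+\dots+P_d$ of size at least $e^{n^{1/4}/2}$, with $d=O(\log^6n)$. Let $L=\lceil e^{n^{1/5}}\rceil$. One of the $d+1$ summands has more than $2L+1$ elements, and $H_0$ is cyclic. So there is $\psi\in H$ with
\[
\ord\psi>L,\qquad\norm{l\psi}\le4r\quad(0\le l<L).
\]

Let $S=\{j:\norm{\psi_j}\ge1/L\}$. For $j\in S$, summing a geometric series shows that the average of $\cos(2\pi l\psi_j)$ over $0\le l<L$ is at most $1/2$. Since $1-\cos(2\pi s)\le20\norm s^2$ on $\T$, the average of $\norm{l\psi_j}^2$ is at least $1/40$. Hence $|S|\le40\cdot16r^2\le\beta n$.

For $j\in S$, richness gives an integer combination $z$ of the rows of $V$ with $z_S=Qe_j$ and with entries at most $nQ^2$ in absolute value. As $\inp{z,\psi}=0$, we get $\norm{Q\psi_j}\le n^2Q^2/L$. The same bound is immediate for $j\notin S$.

Thus $Q\psi$ has a representative in $\R^m$ whose entries are all smaller than $1/n$ in absolute value. The matrix $V^+$ maps this representative to an integer vector whose entries are smaller than 1 in absolute value, that is, to zero. Since $V^+$ has rank $m$, we get $Q\psi=0$. This contradicts $\ord\psi>L>Q$ and proves \eqref{eq:growth}.

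\paragraph{Step 2: comparison with a lazy vector.}
Let $\mu=1/160$. Let $Y\in\Z^m$ have independent entries, equal to $2$ and to $-2$ with probability $\mu/2$ each, and to $0$ otherwise. Put $\rho'(\theta)=\Pr[\inp{Y,\theta}=0]$. For $s\in\T$ we have
\[
|\cos\pi s|\le e^{-\norm s^2},\qquad1-\mu+\mu\cos2\pi s\ge e^{-40\mu\norm s^2}.
\]
Fourier inversion on the group generated by $\theta$, with $\varphi$ uniform in $H$, therefore gives
\begin{align*}
\rho(\theta)&\le\E\prod_j|\cos\pi\varphi_j|\le\E e^{-\norm\varphi^2}=\int_0^\infty\frac{|H(\sqrt s)|}{|H|}e^{-s}\,ds,\\
\rho'(\theta)&=\E\prod_j(1-\mu+\mu\cos2\pi\varphi_j)\ge\E e^{-\norm\varphi^2/4}=\int_0^\infty\frac{|H(2\sqrt s)|}{|H|}e^{-s}\,ds.
\end{align*}
By \eqref{eq:growth},
\[
\rho(\theta)\le\frac{2e^{n^{1/4}}}{\ord\theta}+e^{-\gamma n}+\frac{\rho'(\theta)}{2n^3}.
\]
If $\theta$ violates the lemma, then the first two terms sum to less than $\rho(\theta)/2$. In that case
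\begin{equation}\label{eq:lop}
\rho(\theta)\le n^{-3}\rho'(\theta)\qquad\text{and}\qquad\rho'(\theta)\ge e^{-\gamma n}.
\end{equation}
Let $\Theta_m$ be the set of points of finite order in $\T^m$ that satisfy \eqref{eq:lop}. This set is countable and does not depend on $W$.

\paragraph{Step 3: excluding $\Theta_m$.}
Fix the position of an $h\times m$ submatrix $V$, and fix whether the all-ones row is appended. For $\theta\in\Theta_m$, let $\mathcal A_\theta$ be the event that $V^+$ has rank $m$ and $V^+\theta=0$. We may assume $h\ge m-1$. Let $l=\lfloor m/2\rfloor$, and let $Y_1,\dots,Y_l$ be independent copies of $Y$, independent of $W$. Let $\mathcal A'_\theta$ be the same event for the matrix in which the first $l$ rows of $V$ are replaced by $Y_1,\dots,Y_l$.

On a subspace of $\R^m$ of dimension at most $l$, some $l$ coordinates determine the others. So such a subspace contains $Y$ with probability at most
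\[
(1-\mu)^{m-l}\le e^{-n/1280}\le\rho'(\theta)/2 .
\]
Expose the $Y_i$ one at a time. With probability at least $(\rho'(\theta)/2)^l$, they all annihilate $\theta$ and the vectors $\one,Y_1,\dots,Y_l$ are linearly independent.

If $\mathcal A_\theta$ also occurs, then by the Steinitz exchange lemma some $l$ rows of $V$ can be replaced by the $Y_i$ while $V^+$ keeps rank $m$. The discarded rows annihilate $\theta$ too. Summing over the possible sets of discarded rows,
\[
\Pr[\mathcal A_\theta]\,\big(\rho'(\theta)/2\big)^l\le\binom hl\rho(\theta)^l\Pr[\mathcal A'_\theta].
\]
By \eqref{eq:lop}, $\Pr[\mathcal A_\theta]\le4^nn^{-3l}\Pr[\mathcal A'_\theta]$.

A nonsingular $m\times m$ integer matrix annihilates exactly as many points of $\T^m$ as the absolute value of its determinant. By Hadamard's inequality, at most $(2\sqrt m)^m\le n^m$ of the events $\mathcal A'_\theta$ can therefore occur together. Hence
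\[
\sum_{\theta\in\Theta_m}\Pr[\mathcal A_\theta]\le4^nn^{m-3l}\le4^nn^{2-n/8}.
\]
There are at most $4^{n+1}$ choices for $V$ and $V^+$, so w.o.p.\ no event $\mathcal A_\theta$ occurs for any of them. By Step 2, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:gcd}}
By symmetry it is enough to treat $g_1$. We may assume $\e<\gamma$.

\paragraph{Step 1: a fixed frame.}
Fix a frame $F=(I,J,R,T)$ with $k\ge n/3$. Let $N_0$ be $W_{I,J}$ with an all-ones row on top. Obtain $N_1,\dots,N_t$ by deleting the rows of $R$ in order. Then obtain $N_{t+1},\dots,N_{2t}$ by deleting the columns of $T$ in order. Put $\Delta_l=d_{k-l}(N_l)$.

Let $1\le l\le2t$ and $s=k-l+1$. Suppose that $N_l$ has rank at least $s$. By Lemma~\ref{lem:smith}, applied to $N_l$ or to its transpose, $q_l=\Delta_{l-1}/\Delta_l$ is a positive integer. It divides $f=d_s(N_l)/d_{s-1}(N_l)$, and $f\le n^n$.

Write $\Lambda=e^{\gamma n}$ and $\lambda=6e^{n^{1/4}}$. Call step $l$ \emph{sound} if $N_l$ has rank at least $s$ and
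\begin{equation}\label{eq:sound}
\Pr[\,a\text{ divides }q_l\mid N_l\,]\le\frac{\lambda}{\min(a,\Lambda)}\qquad\text{for every divisor $a$ of $f$}.
\end{equation}
Soundness is a property of $N_l$ alone. Let $\tilde q_l=\min(q_l,\Lambda)$ if step $l$ is sound, and $\tilde q_l=1$ otherwise.

Consider a sound step. The number $f$ has $\omega\le n\log_2n$ distinct prime factors, so
\[
\Gamma:=\sum_{a\mid f}a^{-3/4}\le\prod_{p\mid f}(1-p^{-3/4})^{-1}\le e^{O(\omega^{1/4})}.
\]
By \eqref{eq:sound}, the outcomes with $q_l<\Lambda$ contribute at most $\lambda\Gamma$ to $\E[\tilde q_l^{1/4}\mid N_l]$.

If $q_l\ge\Lambda$, then $q_l$ has a divisor $ap\ge\Lambda$ with $a<\Lambda$ and $p$ prime. At most $\Lambda^{3/4}\Gamma$ divisors of $f$ are below $\Lambda$. So these outcomes contribute at most $\Lambda^{1/4}\cdot\omega\Lambda^{3/4}\Gamma\cdot\lambda/\Lambda=\omega\lambda\Gamma$. In total, whether or not the step is sound,
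\[
\E\big[\tilde q_l^{1/4}\mid N_l\big]\le e^{n^{3/10}}.
\]

The core determines $N_{2t}$. Restore the deleted lines in the order $l=2t,\dots,1$. Each step reveals fresh independent signs, and $N_l$ determines $\tilde q_{l'}$ for all $l'>l$. Hence
\[
\E\Big[\prod_l\tilde q_l^{1/4}\Bigm|\text{core}\Big]\le e^{2tn^{3/10}}=e^{o(n)}.
\]
By Markov's inequality, the event $\prod_l\tilde q_l\ge e^{\e n}$ is of type (b) in Lemma~\ref{lem:transfer}, with $c=\e/5$.

Consider also the event that the rows of $W_{I\setminus R,J}$ or the columns of $W_{I\setminus R,J\setminus T}$ fail to be rich. By Lemma~\ref{lem:rich}, it is of type (a). So w.o.p.\ neither of the two events occurs for any active frame. From now on we assume this, together with the conclusion of Lemma~\ref{lem:modular}, uniqueness of the NE, and $|I|=|J|=k\ge n/3$.

\paragraph{Step 2: an active frame with only sound steps.}
Let $I,J$ be the equilibrium supports, and let $R$ list the $t$ least likely rows in $I$. By Lemma~\ref{lem:formula}, the only dependency among the rows of $N_0$ involves every row of $I$. So $N_1,\dots,N_t$ have independent rows. In particular $W_{I\setminus R,J}$ has rank $k-t$.

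Fix $k-t$ independent columns of that matrix. Among the other $t$ columns, one has $\hat y_j^2\le1/t$. Let $T$ begin with this column and continue with the $t-1$ least likely remaining columns of $J$. Then $\norm{\hat x_R}^2\le t/k$ and $\norm{\hat y_T}^2\le1/t+t/k$, so the frame is active.

Fix $l$, and note that $s=k-l+1\ge n/4$. We find a matrix to which Lemma~\ref{lem:modular} applies.
\begin{itemize}
\item If $l\le t$, then $N_l$ has $s$ rows, which are independent. Choose a set $S$ of $s$ independent columns, and let $V^+$ be the restriction of $N_l$ to $S$. Its rows other than the top one are rich, since they include those indexed by $I\setminus R$.
\item If $l>t$, consider $N_l$ without its top row. The first column deletion preserved its rank, and each later one lowered the rank by at most 1. So the rank is at least $(k-t)-(l-t-1)=s$. Choose a set $S\subseteq I\setminus R$ of $s$ independent rows, and let $V^+=V$ be the transpose of the restriction of $N_l$ to $S$. Its rows are rich, since they include those indexed by $J\setminus T$.
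\end{itemize}
In either case, take $\xi$ from Lemma~\ref{lem:smith} for this set $S$. For a divisor $a$ of $f$, the point $\theta=\xi_S/a\in\T^S$ has order $a$ and satisfies $V^+\theta=0$. If $a$ divides $q_l$, then the restored line $X$ satisfies $\inp{X_S,\theta}=0$. In the probability \eqref{eq:sound}, $X_S$ is a uniform sign vector, so that probability is at most $\rho(\theta)$. By Lemma~\ref{lem:modular}, step $l$ is sound.

It follows that $\prod_l\min(q_l,\Lambda)<e^{\e n}<\Lambda$. So no factor is truncated, and by Lemma~\ref{lem:formula},
\begin{equation}\label{eq:telescope}
2^{k-1}g_1=\Delta_0=\Delta_{2t}\prod_lq_l\le e^{\e n}\Delta_{2t}.
\end{equation}

\paragraph{Step 3: the last gcd.}
Fix a prime $p$ and an $m\times m$ submatrix of $A$ with $m>t$. If its rank modulo $p$ is less than $m-t$, then some $t$ of its rows lie in the span of the other $m-t$. A subspace of $\mathbb F_p^m$ of dimension at most $m-t$ contains at most $2^{m-t}$ binary vectors. So this event has probability at most $2^n2^{-t^2}$.

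As $t^2\ge n^{4/3}$, w.o.p.\ this happens for no such submatrix and no prime $p\le n^n$. Then $d_{k-2t}(A_{I\setminus R,J\setminus T})$ is nonzero, is at most $n^n$, and has no prime factor up to $n^n$. So it equals 1.

Adding the top row of $N_{2t}$ to its other rows turns them into $2A_{I\setminus R,J\setminus T}$. Hence $\Delta_{2t}$ divides $2^{k-2t}$, and \eqref{eq:telescope} gives $g_1\le e^{\e n}$. \qed

\section{Omitted Proofs in Sections~\ref{sec:complexity} and~\ref{sec:space}}\label{app:size}
\begin{proof}[of Lemma~\ref{lem:det}]
Let $0<\e'<\min(\e,1)$. First let $M$ be a uniform $k\times k$ sign matrix with $n/3\le k\le n$. We check that each of the following holds w.o.p.
\begin{enumerate}
\item[(i)] $\sigma_r(M)\ge c_0rk^{-1/2}e^{-\e'k/r^2}$ for all $r$.
\item[(ii)] $\sum_r\log\max(\sigma_r(M)/\sqrt k,\,\e')\ge-(1/2+\e')k$.
\item[(iii)] Every cofactor of $M$ has absolute value at most $e^{\e'k}\sqrt{k!}$.
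\end{enumerate}
For (i) with $r<ck$, apply Fact~\ref{f:ngu} with $s=L_0^{-1}e^{-\e'k/r^2}$. For larger $r$, use $\sigma_r\ge\sigma_{\lceil ck/2\rceil}$ and decrease the absolute constant $c_0$. For (ii), apply Fact~\ref{f:qc} to $f(s)=\log\min(\max(s,\e'),2)$, and use $\frac1\pi\int_0^2\sqrt{4-s^2}\,\log s\,ds=-\frac12$. For (iii), each cofactor has second moment $(k-1)!$, so Markov's inequality applies.

All three properties are invariant under switching. By Lemma~\ref{lem:transfer}, w.o.p.\ they hold for the submatrix $M=W_{I,J}$ on the equilibrium supports. This gives the first claim. By (i), with $\log^+=\max(\log,0)$,
\[
\sum_r\log^+\frac{\e'\sqrt k}{\sigma_r(M)}\le\sum_r\Big(\log^+\frac{\e'k}{c_0r}+\frac{\e'k}{r^2}\Big)\le\Big(\frac1{c_0}+2\Big)\e'k .
\]
Subtracting this from (ii) gives $\log|\det M|\ge\frac k2\log k-\frac k2-O(\e'k)$. By Stirling's formula, Lemma~\ref{lem:formula} and (iii),
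\[
e^{-O(\e'k)}\sqrt{k!}\le|\det M|\le|K(M)|\le k^2e^{\e'k}\sqrt{k!}.
\]
Taking $\e'$ small proves the second claim.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:few}]
Let $\e'=\e/5$, and assume the conclusions of Lemmas~\ref{lem:gcd} and~\ref{lem:det} with $\e'$. We use the notation of Lemma~\ref{lem:formula}.

Write a solution as $z=2a-\one$ with $a\in\{0,1\}^I$. The vector $(1,a)$ is orthogonal to $(-u,x_I)$, so it lies in the real column span of $N'$. By the Smith normal form, the integer points of this span form $d_k(N')=g_1$ cosets of $N'\Z^k$. If $(1,a)$ and $(1,a')$ lie in the same coset, then $a-a'=A_{I,J}w$ for some $w\in\Z^k$ with $\inp{\one,w}=0$. In that case $z-z'=Mw$. So the solutions lie in at most $g_1\le e^{\e'n}$ cosets of $M\Z^k$.

It remains to count the sign vectors in one coset $z^0+M\Z^k$. Write $M=OP$, with $O$ orthogonal and $P$ upper triangular with positive diagonal $p_1,\dots,p_k$. Put $\lambda=\sqrt{\pi/\e'}$. For all $p>0$ and $s\in\R$,
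\[
\sum_{l\in\Z}e^{-\e'(pl+s)^2}\le1+\lambda/p .
\]
Summing over $w_1$, then over $w_2$, and so on, we obtain
\[
\sum_{w\in\Z^k}e^{-\e'\norm{z^0+Mw}^2}\le\prod_r\Big(1+\frac\lambda{p_r}\Big)\le\prod_r\Big(1+\frac\lambda{\sigma_r(M)}\Big).
\]
The second inequality is Weyl's majorization of eigenvalues by singular values~\cite{Weyl}, applied to $P^{-1}$. By Lemma~\ref{lem:det}, the last product is at most
\[
\prod_re^{\e'k/r^2}\Big(1+\frac{\lambda\sqrt k}{c_0r}\Big)\le e^{2\e'k+O(\lambda\sqrt k\log k)}\le e^{3\e'k}.
\]
Each sign vector contributes $e^{-\e'k}$ to the sum, so a coset contains at most $e^{4\e'k}$ of them. Altogether there are at most $e^{5\e'n}=e^{\e n}$ solutions.
\qed\end{proof}

\end{document}
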